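# One Estimator of a Normal Mean Has the Minimax Large Deviation Rate for Every Hellinger Radius and Every Error up to One Standard Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum Hellinger distance methods reconcile efficiency with robustness when both the error and the misspecification are infinitesimal. We ask whether the two can be reconciled exactly on the scale of rare events. Let the data be i.i.d. from a law within Hellinger angle $r$ of $N(\theta,I_d)$. A two-point argument shows that the worst-case probability of an error of size $a$ has exponential rate at most $-\log\cos\{(\arccos e^{-a^2/2}-2r)_+\}$. We construct one estimator, depending on neither $a$ nor $r$, that attains this rate for all $r\ge0$ and all $a\le1$, provided that $d=o(n)$. The bound is nonasymptotic, but the estimator is not computationally efficient. The limit $1$ cannot be raised to $9/4$. In fixed dimension, the kernel minimum Hellinger distance estimator misses the rate whenever $a\le1$ and the rate is positive. For smooth symmetric location families on the line, under an exponential moment condition, a simultaneously optimal estimator exists for small errors if and only if the density is not a rescaled power of the hyperbolic secant. The main step is a test among several Hellinger balls, built from Talagrand's transportation inequality.

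**Keywords:** Hellinger distance; large deviations; model misspecification; robust estimation; transportation inequality

## 1. Introduction

The minimum Hellinger distance estimator (MHDE) is efficient when the postulated model holds and optimally stable under infinitesimal Hellinger perturbations of it [1–4]. Both properties are local, and neither determines the probability of a substantial error. Vidyashankar and Collamore [5] began the large deviation analysis of the MHDE under misspecification. Their stated motivation was to find sharp Type I and Type II error bounds for robust tests of the kind introduced in [6], and they listed the connection with efficiency as an open problem. This paper addresses the underlying question. What is the best large deviation rate that an estimator can have under Hellinger misspecification, and can one estimator have it at every level of misspecification?

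Let $\mathscr A(P,Q)=\int\sqrt{dP\,dQ}$ be the affinity of two probability measures. The *Hellinger angle* $\angle(P,Q)=\arccos\mathscr A(P,Q)$ is a metric, and the Hellinger distance equals $2\sin(\angle(P,Q)/2)$. For a location family $\{P_\theta\}$, put

$$\mathscr N(\theta,r)=\{Q:\angle(P_\theta,Q)\le r\}.$$

No density or moment is required of $Q$. The ball contains every mixture of $P_\theta$ with a proportion $\sin^2r$ of arbitrary outliers, for $r\le\pi/2$. For an estimator $T_n$ based on $n$ i.i.d. observations, we study

$$\mathscr R_n(T_n;a,r)=\sup_\theta\ \sup_{Q\in\mathscr N(\theta,r)}Q^n\big(|T_n-\theta|\ge a\big),\tag{1}$$

where $|\cdot|$ is the Euclidean norm. The error is measured from the nominal parameter, rather than from the limit of the estimator as in [5], so that different estimators can be compared.

Let $\alpha(a)$ be the angle between two members of the family whose parameters are $2a$ apart. Testing between the balls around them shows that (1) cannot decay at an exponential rate greater than

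$$I(a,r)=-\log\cos\{(\alpha(a)-2r)_+\}.\tag{2}$$

For $P_\theta=N(\theta,I_d)$ we have $\cos\alpha(a)=e^{-a^2/2}$. Thus $I(a,0)=a^2/2$ is the rate of the sample mean under the exact model. At the other extreme, $I(a,r)$ vanishes precisely when the two balls meet.

Our main result is that, in this normal model with $d=o(n)$, a single estimator attains (2) for all $r\ge0$ and all $a\le1$. In that range, it has the error exponent of the sample mean at the model. Away from the model, its exponent cannot be improved even by an estimator that is told $a$ and $r$.

### 1.1. Large Deviations and Robust Estimation

Large deviation efficiency at a correctly specified model goes back to Bahadur [7]; see also [8,9]. The exact robust results that we know of are tuned to a single problem. Huber's minimax confidence limits [10] are one-dimensional and depend on both the interval width and the amount of contamination. The test of Le Cam and Birgé between two Hellinger balls [11,12] depends on their radius. Recent exponent-optimal procedures are likewise designed for given uncertainty classes [13], or for a given moment class and error margin [14]. A test calibrated to the wrong contamination level can fail completely [15].

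Procedures that need no radius are also known. T-estimators [16] and $\rho$-estimators [17] satisfy exponential inequalities under Hellinger misspecification, with constants that are not claimed to be sharp. The test in [18] separates two Hellinger balls of equal radius whenever they are disjoint, but is not shown to have optimal exponents.

Higher dimensions bring a further difficulty. Combining one-dimensional estimates in the usual way loses Jung's factor $\sqrt{2d/(d+1)}$ in the error, and in some robust problems this loss is unavoidable [19]. No such factor appears below. We are not aware of an earlier estimator attaining (2) simultaneously over a range of error sizes and radii, even for $d=1$.

### 1.2. Tests among Several Hellinger Balls

Regard a triple $(\theta,a,r)$ as the requirement that the estimate lie within $a$ of $\theta$, except with probability $e^{-nI(a,r)}$, whenever the data come from $\mathscr N(\theta,r)$. Several requirements conflict if their Euclidean balls have no common point. We show that every such conflict can be resolved by a test that discards one requirement and respects the error allowance of each.

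The efficient scores for different triples are different odd functions, so they do not cancel. We force them to cancel by adding an odd correction, and we offset the cost of this correction by displacing the observation. Talagrand's inequality [20], in the infimum-convolution form of [21,22], shows that the net cost is nonpositive when all the error sizes are at most one. The estimator is then obtained by elimination, in the tradition of [16,23].

Section 2 states the results and Section 3 contains the proofs. Section 4 gives some concluding remarks.

## 2. Notation, Assumptions, and Main Results

We write $\mathrm{KL}(P,Q)$ for the Kullback–Leibler information, $\phi$ for the standard normal density on $\mathbb R$, and $N$ for a standard normal vector. We work under one of two hypotheses.

**Hypothesis 1.** *$P_\theta=N(\theta,I_d)$, where $\theta\in\mathbb R^d$.*

**Hypothesis 2.** *$P_\theta$ has density $f(\cdot-\theta)$, where $\theta\in\mathbb R$ and $f$ is positive and even. The function $\lambda=\log f$ is three times continuously differentiable, and $\int e^{cG}f<\infty$ for some $c>0$, where*

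$$G(x)=1+\max_{1\le j\le3}\ \sup_{|h|\le1}|\lambda^{(j)}(x+h)|.$$

A known nonsingular covariance matrix reduces to Hypothesis 1 on using the Mahalanobis norm. Hypothesis 2 covers the normal, logistic and Student densities, including the Cauchy.

The first result is the two-point bound, which is classical in substance.

**Proposition 1.** *Under either hypothesis, every estimator satisfies*

$$\mathscr R_n(T_n;a,r)\ge\frac1{16\sqrt n}\,e^{-(n+2)I(a,r)},\qquad a>0,\ r\ge0.\tag{3}$$

**Definition 1.** *A sequence $\{T_n\}$ is* exact at $(a,r)$ *if $n^{-1}\log\mathscr R_n(T_n;a,r)\to-I(a,r)$.*

Our main theorem matches (3).

**Theorem 1.** *Assume Hypothesis 1. There is an absolute constant $C$ such that, whenever $1\le d\le n$, some estimator $\hat\theta_n$ satisfies*

$$\mathscr R_n(\hat\theta_n;a,r)\le\exp\{-nI(a,r)+C\Delta_{n,d}\}\quad\text{for all }0<a\le1\text{ and }r\ge0,\tag{4}$$

*where*

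$$\Delta_{n,d}=\min\Big\{d^2\log(2n),\ \sqrt{nd\log(2n/d)}\Big\}.$$

*In particular, if $d=o(n)$, then $\{\hat\theta_n\}$ is exact at every $(a,r)$ with $a\le1$.*

**Remark 1.** For fixed $d$, the bounds (3) and (4) differ by a polynomial factor. The condition $d=o(n)$ is necessary: at $r=0$ the sample mean is minimax for (1), and its error has norm about $\sqrt{d/n}$.

Theorem 1 gives sharp exponents for robust tests of arbitrary composite hypotheses about the mean, when these are at most two standard deviations apart.

**Corollary 1.** *Assume Hypothesis 1 and $d\le n$. Let $\Theta_0,\Theta_1\subset\mathbb R^d$ be at distance $2a\in(0,2]$, and consider testing $\bigcup_{\theta\in\Theta_0}\mathscr N(\theta,r)$ against $\bigcup_{\theta\in\Theta_1}\mathscr N(\theta,r)$. For every $r\ge0$, the test that selects the set nearer to $\hat\theta_n$ has worst-case Type I and Type II errors at most the right-hand side of (4). For every test, the larger of these errors is at least the right-hand side of (3).*

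The next theorem shows that some restriction on $a$ is needed, and that the MHDE does not have the property in Theorem 1. By the MHDE we mean a maximizer of $\theta\mapsto\mathscr A(P_\theta,g_n)$. Here $g_n$ is a kernel density estimator whose kernel is a probability density and whose bandwidth satisfies $b_n\to0$ and $nb_n^d\to\infty$.

**Theorem 2.** *Assume Hypothesis 1, with $d$ fixed.*

*(i) No sequence of estimators is exact at every $(a,r)$ with $a\le9/4$.*

*(ii) If $T_n$ is the MHDE, $0<a\le1$ and $I(a,r)>0$, then*

$$\liminf_{n\to\infty}n^{-1}\log\mathscr R_n(T_n;a,r)>-I(a,r).$$

Finally, we determine which symmetric location families on the line behave like the normal.

**Theorem 3.** *Assume Hypothesis 2. The following are equivalent:*

*(i) There are $a_*>0$ and a sequence of estimators that is exact at every $(a,r)$ with $a\le a_*$.*

*(ii) The density $f(x)$ is not proportional to $\cosh^{-\nu}(x/s)$ for any $\nu,s>0$.*

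Thus a simultaneously exact estimator exists for the Cauchy family, but not for the logistic family.

## 3. Proofs

Whenever $0\le r<\alpha(a)/2$, we write $\alpha=\alpha(a)$ and

$$\gamma=\alpha-2r,\qquad u=\frac{\tan(\gamma/2)}{\tan(\alpha/2)}\in(0,1],\qquad b=\frac{1-u}{1+u}=\frac{\sin r}{\sin(\alpha-r)}.$$

Then $e^{-I(a,r)}=\cos\gamma$. The function

$$L(z)=\log\frac{e^z+b}{1+be^z}=2\operatorname{artanh}\{u\tanh(z/2)\}$$

is odd and strictly increasing, and $|L(z)|\le|z|$.

### 3.1. The Least Favorable Pair

We describe the pair for $d=1$. Under Hypothesis 1 with $d>1$, all densities in Sections 3.1 and 3.4 are multiplied by the standard normal density of the remaining coordinates.

Let $s_\pm(x)=f(x\mp a)^{1/2}$ and $Z_a=\log(s_+/s_-)$, so that $Z_a(x)=ax$ when $f=\phi$. As in [12], define densities $q_\pm\propto(s_\pm+bs_\mp)^2$. Their square roots lie on the great-circle arc from $s_-$ to $s_+$, at angle $r$ from its ends. Hence $q_\pm\in\mathscr N(\pm a,r)$, and their affinity is $\cos\gamma$. We can write

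$$q_\pm=e^{-I(a,r)}\,\bar p\,e^{\pm\ell},\qquad\ell=L(Z_a),\qquad\bar p\propto s_+s_-\{1+(1-u^2)\sinh^2(Z_a/2)\}.\tag{5}$$

Here $\bar p$ is an even probability density and $\ell$ is odd. For a density $p$ with $\int p|\ell|<\infty$,

$$\mathrm{KL}(p,q_\pm)=I(a,r)+\mathrm{KL}(p,\bar p)\mp\int p\,\ell.\tag{6}$$

**Proof of Proposition 1.** One of the events $\{|T_n+a|\ge a\}$ and $\{|T_n-a|\ge a\}$ always occurs. If $2r\ge\alpha(a)$, the two Hellinger balls meet, so $\mathscr R_n\ge1/2$. Otherwise, with $I=I(a,r)$,

$$2\mathscr R_n\ge\int\min(q_-^{\otimes n},q_+^{\otimes n})=e^{-nI}\,\mathbf Ee^{-|S_n|},$$

where $S_n$ is a sum of $n$ independent copies of $\ell$ under $\bar p$. The integral is nonincreasing in $n$, so we may replace $n$ by the even number $n'\in\{n,n+1\}$.

Under $\bar p$, the variable $\ell$ is symmetric and $\mathbf E\cosh\ell=e^I$. Its characteristic function $\chi$ is therefore real, with $\chi(t)\ge1-e^It^2$. Thus $\chi(t)^{n'}\ge1/2$ for $|t|\le t_0=(2n'e^I)^{-1/2}\le1/2$, and

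$$\mathbf Ee^{-|S_{n'}|}=\int\frac{\chi(t)^{n'}}{\pi(1+t^2)}\,dt\ge\frac{t_0}4.$$

Since $n'\le2n$, this gives (3). □

For the impossibility results we use the usual change of measure. If $K>\mathrm{KL}(P,Q)$, then any event $E_n$ satisfies

$$P^n(E_n)\le e^{nK}Q^n(E_n)+P^n\Big(\sum_{j\le n}\log\frac{dP}{dQ}(X_j)>nK\Big)=e^{nK}Q^n(E_n)+o(1).\tag{7}$$

**Lemma 1.** *Let $(\bar p_i,\ell_i)$ correspond to $(a_i,r_i)$, $i=0,1$. Suppose that a density $p$ integrates both $\ell_i$ and satisfies*

$$\mathrm{KL}(p,\bar p_0)+\int p\,\ell_0<0,\qquad\mathrm{KL}(p,\bar p_1)-\int p\,\ell_1<0.\tag{8}$$

*Then no sequence is exact at both $(a_0,r_0)$ and $(a_1,r_1)$.*

**Proof.** Otherwise (6) and (7) show that, under $p$, both $\{|T_n+a_0|\ge a_0\}$ and $\{|T_n-a_1|\ge a_1\}$ have probability tending to zero. But one of them always occurs. □

### 3.2. Resolving a Conflict

The next lemma transfers a moment bound from the center of a Hellinger ball to the whole ball. It is a linearized form of the Le Cam–Birgé bound [11,12], stated for an arbitrary function in place of a root likelihood ratio.

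**Lemma 2.** *If $\angle(P,Q)\le r<\alpha/2$ and $W>-b$ is measurable, then*

$$\mathbf E_Q\frac{W+b}{1+bW}\le\cos\gamma+\frac{\sin\gamma}{\sin\alpha}\,(\mathbf E_PW-\cos\alpha).\tag{9}$$

**Proof.** We may assume that $r>0$ and $\mathbf E_PW<\infty$. The Cauchy–Schwarz inequality gives

$$\mathbf E_Q[(1+bW)^{-1}]\ \mathbf E_P[1+bW]\ge\cos^2r.$$

Hence the left-hand side of (9) is at most $H(\mathbf E_PW)$, where

$$H(w)=\frac1b-\frac{(1-b^2)\cos^2r}{b(1+bw)}.$$

The identities

$$1+b\cos\alpha=\frac{\sin\alpha\cos r}{\sin(\alpha-r)},\qquad1-b^2=\frac{\sin\alpha\sin\gamma}{\sin^2(\alpha-r)}$$

give $H(\cos\alpha)=\cos\gamma$ and $H'(\cos\alpha)=\sin\gamma/\sin\alpha$. Since $H$ is concave, it lies below this tangent. □

Talagrand's inequality [20] states that $\frac12\mathcal W_2^2(\mu,P_0)\le\mathrm{KL}(\mu,P_0)$ for every law $\mu$ on $\mathbb R^d$. Here $P_0=N(0,I_d)$ and $\mathcal W_2$ is the quadratic Wasserstein distance. We need its dual form [21,22]: for Lipschitz $\eta$,

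$$\mathbf Ee^{\tilde\eta(N)}\le e^{\mathbf E\eta(N)},\qquad\tilde\eta(x)=\min_z\big\{\eta(z)+\tfrac12|z-x|^2\big\}.\tag{10}$$

Indeed, for $d\mu\propto e^{\tilde\eta}dP_0$ we have $\log\mathbf Ee^{\tilde\eta(N)}=\int\tilde\eta\,d\mu-\mathrm{KL}(\mu,P_0)$, while $\int\tilde\eta\,d\mu\le\mathbf E\eta(N)+\frac12\mathcal W_2^2(\mu,P_0)$.

The following proposition is the main step of the paper.

**Proposition 2.** *Assume Hypothesis 1. Let $(\theta_i,a_i,r_i)$ be finitely many triples with $0<a_i<1$ and $0\le r_i<\alpha(a_i)/2$. Suppose that the closed Euclidean balls $\bar B(\theta_i,a_i)$ have no common point. Then there are weights $\omega_i\ge0$, not all zero, and measurable real functions $\varphi_i$ such that $\sum_i\omega_i\varphi_i\equiv0$ and, whenever $\omega_i>0$,*

$$\mathbf E_Qe^{\varphi_i}\le e^{-I(a_i,r_i)}\quad\text{for all }Q\in\mathscr N(\theta_i,r_i).\tag{11}$$

**Proof.** *Step 1: a balanced configuration.* We first obtain the conclusion under a different assumption. Suppose that $\theta_i=-a_iv_i$ with $0<a_i\le1$ and $|v_i|=1$, and that $\sum_iw_iv_i=0$ for some positive weights $w_i$ summing to one.

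Let $\alpha_i,\gamma_i,L_i$ correspond to $(a_i,r_i)$, and put $c_i=a_i\tan\gamma_i/\tan\alpha_i>0$. For $z\in\mathbb R^d$, let $\eta(z)$ solve

$$\sum_i\frac{w_i}{c_i}\,L_i\big(a_i\{\langle v_i,z\rangle+\eta(z)\}\big)=0.\tag{12}$$

The $L_i$ are continuous, odd and strictly increasing. Hence the solution exists in $[-|z|,|z|]$ and is unique, and $\eta$ is odd and $1$-Lipschitz. In particular, $\mathbf E\eta(N)=0$.

Let $z(x)$ be the lexicographically smallest minimizer in the definition of $\tilde\eta(x)$. This is a Borel function with $|z(x)-x|\le2$. Define

$$U_i(x)=\langle v_i,z(x)\rangle+\eta(z(x)),\qquad D_i=\mathbf Ee^{U_i(N)-\langle v_i,N\rangle}-1.$$

Since $\sum_iw_iv_i=0$ and $|v_i|=1$, Hoeffding's lemma gives $\sum_iw_ie^{\langle v_i,y\rangle}\le e^{|y|^2/2}$ for every $y$. Taking $y=z(N)-N$ and using (10),

$$\bar D:=\sum_iw_iD_i\le\mathbf Ee^{\tilde\eta(N)}-1\le0.\tag{13}$$

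The density of $P_{\theta_i}$ with respect to $P_0$ is $e^{-a_i\langle v_i,x\rangle}\cos\alpha_i$. Also, $e^{a_it}-1\le a_i(e^t-1)$ for all real $t$, because $a_i\le1$. Therefore

$$\mathbf E_{P_{\theta_i}}e^{a_iU_i}-\cos\alpha_i\le a_iD_i\cos\alpha_i.$$

Apply Lemma 2 with $W=e^{a_iU_i}$. For $Q\in\mathscr N(\theta_i,r_i)$, it gives

$$\mathbf E_Qe^{L_i(a_iU_i)}\le(1+c_iD_i)\cos\gamma_i\le e^{c_iD_i}\cos\gamma_i.$$

Now set

$$\varphi_i=L_i(a_iU_i)-c_i(D_i-\bar D),\qquad\omega_i=w_i/c_i.$$

Then (13) gives (11), and (12) gives $\sum_i\omega_i\varphi_i\equiv0$. The functions $\varphi_i$ have at most linear growth.

*Step 2: reduction to the balanced case.* Under the assumptions of the proposition, the function

$$\delta(t)=\min_y\max_i\{|y-t\theta_i|-a_i\}$$

is continuous, and $\delta(0)<0<\delta(1)$. Choose $t\in(0,1]$ with $0<\delta(t)\le1-\max_ia_i$, and let $y$ be a corresponding minimizer.

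The indices attaining the maximum satisfy $|y-t\theta_i|=a_i'$, where $a_i'=a_i+\delta(t)\in(a_i,1]$. By the optimality of $y$, some convex combination of their unit vectors $(y-t\theta_i)/a_i'$ is zero. Keep the indices that have positive weight in this combination, and set $\omega_i=0$ for the others.

After translation by $y$, Step 1 applies to the triples $(t\theta_i,a_i',r_i)$. Let $\omega_i$ and $\varphi_i'$ be the resulting weights and functions, and put

$$\varphi_i(x)=\mathbf E\,\varphi_i'\big(tx+\sqrt{1-t^2}\,N\big).$$

The linear relation is preserved. The Markov kernel $x\mapsto tx+\sqrt{1-t^2}\,N$ sends $P_{\theta_i}$ to $P_{t\theta_i}$ and does not decrease affinities. It therefore maps $\mathscr N(\theta_i,r_i)$ into $\mathscr N(t\theta_i,r_i)$. Jensen's inequality and $I(a_i',r_i)\ge I(a_i,r_i)$ now give (11). □

### 3.3. Construction of the Estimator

The next lemma is a dimension-free Helly theorem of the kind studied in [24]. The proof is Maurey's sampling argument.

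**Lemma 3.** *Let $m\ge2$. Suppose that any $m$ or fewer of finitely many balls $\bar B(\theta_i,a_i)$ have a common point. Then all the balls $\bar B(\theta_i,\beta a_i)$ have a common point, where $\beta=\sqrt{m/(m-1)}$.*

**Proof.** Let $y$ minimize $\max_i\{|y-\theta_i|^2-\beta^2a_i^2\}$, and suppose that the minimum is positive. Then $y=\sum_iw_i\theta_i$ is a convex combination over the maximizing indices, so

$$\sum_iw_i|\theta_i-y|^2>\beta^2\sum_iw_ia_i^2.$$

Draw $m$ indices independently according to $w$. Their balls have a common point, so the empirical variance of their centers is at most the average of their squared radii. Taking expectations gives

$$\frac{m-1}m\sum_iw_i|\theta_i-y|^2\le\sum_iw_ia_i^2,$$

a contradiction. □

**Proof of Theorem 1.** We use the facts that $\alpha'(a)=a(e^{a^2}-1)^{-1/2}\in(0,1]$ and $\alpha(1)<0.92$.

Fix integers $m,M\ge2$ and put $h=1/M$. Let $\beta=1$ if $m>d$, and $\beta=\sqrt{m/(m-1)}$ otherwise. Let $\mathcal G$ be a maximal $h$-separated subset of $\mathbb R^d$. Let $V$ be a symmetric $1/2$-net of the unit sphere with at most $2\cdot5^d$ elements.

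*Step 1: elimination.* A *candidate* is a triple $(\vartheta,a,r)\in\mathcal G\times h\mathbb Z\times h\mathbb Z$ with $0<a<1$ and $0\le r<\alpha(a)/2$. Its ball is $\bar B(\vartheta,a)$. A *conflict* is a set of at most $m$ candidates whose centers are within distance $8$ of one another and whose balls have no common point. For each conflict, fix weights and functions as in Proposition 2.

A candidate $(\vartheta,a,r)$ is eliminated in either of two cases:

- **(E1)** For some $v\in V$, at least $n/2$ observations satisfy $\langle v,X_j-\vartheta\rangle>2$.
- **(E2)** It has positive weight in some conflict, and its function $\varphi$ in that conflict satisfies $\sum_j\varphi(X_j)\ge0$.

Let $\vartheta$ and $\vartheta'$ be the centers of two survivors. For each $v\in V$, some observation satisfies both $\langle v,X_j-\vartheta\rangle\le2$ and $\langle-v,X_j-\vartheta'\rangle\le2$. Thus $\langle v,\vartheta'-\vartheta\rangle\le4$ for all $v\in V$, which gives $|\vartheta'-\vartheta|\le8$. In particular, there are finitely many survivors.

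Since $\sum_i\omega_i\varphi_i\equiv0$, rule (E2) eliminates a member of every conflict. Hence any $m$ or fewer surviving balls have a common point. By Helly's theorem if $m>d$, and by Lemma 3 otherwise, all the surviving balls have a common point after their radii are multiplied by $\beta$.

Let $\hat\theta_n$ be the common point nearest the origin, or $0$ if there is no survivor. It is measurable, because the set of survivors is a measurable function of the data with countably many values.

*Step 2: a true candidate rarely fails.* Let $(\vartheta,a,r)$ be a candidate and $Q\in\mathscr N(\vartheta,r)$. Each half-space in (E1) has $P_\vartheta$-probability $\sin^2\delta_0$, where $\delta_0<0.16$. Its $Q$-probability is at most $\sin^2(r+\delta_0)<1/2$, since passing to an indicator does not increase the Hellinger angle. By the binomial Chernoff bound, the half-space contains at least half of the sample with probability at most

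$$\sin^n(2r+2\delta_0)\le\cos^n(\alpha(a)-2r)=e^{-nI(a,r)}.\tag{14}$$

Here we used $\alpha(a)\le\pi/2-2\delta_0$. By (11) and Markov's inequality, each conflict also eliminates the candidate with probability at most $e^{-nI(a,r)}$.

A volume comparison shows that at most $(17M)^{d+2}$ candidates have centers within distance $8$ of $\vartheta$. The candidate therefore belongs to at most $(17M)^{(d+2)(m-1)}$ conflicts. Altogether,

$$Q^n\big((\vartheta,a,r)\text{ is eliminated}\big)\le(17M)^{(d+2)m}e^{-nI(a,r)}.\tag{15}$$

*Step 3: rounding.* Now let $0<a\le1$ and $r\ge0$ be arbitrary, and put $\epsilon=5h+\beta-1$. We claim that

$$\mathscr R_n(\hat\theta_n;a,r)\le\exp\{-nI(a,r)+2n\epsilon+(d+2)m\log(17M)\}.\tag{16}$$

The function $-\log\cos t$ has slope less than $2$ on $[0,\alpha(1)]$. So (16) is trivial unless $\alpha(a)-2r>\epsilon$, which we now assume.

Given $\theta$, choose $\vartheta\in\mathcal G$ within $h$ of it. Take $r'\in h\mathbb Z\cap[r+h/2,r+3h/2)$, and let $a'$ be the largest multiple of $h$ with $\beta a'+h<a$. Then

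$$a'\ge a-2h-(\beta-1)>0,\qquad\alpha(a')-2r'\ge\alpha(a)-2r-\epsilon>0.$$

Thus $(\vartheta,a',r')$ is a candidate and $I(a',r')\ge I(a,r)-2\epsilon$. Since $\angle(P_\theta,P_\vartheta)\le\alpha(h/2)\le h/2$, we have $\mathscr N(\theta,r)\subset\mathscr N(\vartheta,r')$. If this candidate survives, then $|\hat\theta_n-\theta|\le\beta a'+h<a$. Hence (15) gives (16).

*Step 4: choice of $m$ and $M$.* With $m=d+1$ and $M=n+1$, the remainder in (16) is at most $Cd^2\log(2n)$. Alternatively, take

$$m=M=1+\Big\lceil\sqrt{n/\{d\log(2n/d)\}}\Big\rceil.$$

Then $\epsilon\le6/m$, and the remainder is at most $C\sqrt{nd\log(2n/d)}$. Neither choice depends on $a$ or $r$, and the better one gives (4). □

**Proof of Corollary 1.** If $\theta\in\Theta_i$ and $|\hat\theta_n-\theta|<a$, the test selects $\Theta_i$. For the lower bound, the proof of Proposition 1 applies to any test between two Hellinger balls. Apply it to pairs of points in $\Theta_0\times\Theta_1$ whose distance tends to $2a$. □

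### 3.4. Large Errors and the MHDE

For the normal family, (5) gives

$$\bar p\propto\phi\,Y,\qquad\ell'=\frac{ua}{Y},\qquad Y(x)=1+\frac{1-u^2}2(\cosh ax-1).\tag{17}$$

In this subsection, $\mathbf E$ denotes integration against $\phi$.

**Proof of Theorem 2(i).** Let $a_0=\sqrt3$, $a_1=9/4$ and $r_1=0$, so that $\bar p_1=\phi$ and $\ell_1=a_1x$. Choose $r_0$ so that $1-u_0^2=2\epsilon$. Put

$$g_e=\cosh(a_0x)-e^{3/2},\qquad g_o=\sinh(a_0x)-a_0e^{3/2}x.$$

These functions are orthogonal to each other and to $1$ and $x$. Moreover, $\mathbf Eg_e^2=e^3(\cosh3-1)$ and $\mathbf Eg_o^2=e^3(\sinh3-3)$.

Take $p=\phi(1+\epsilon k+\epsilon^2k_2)$. Here $k$ is bounded with $\mathbf Ek=\mathbf E[xk]=0$, and $k_2$ is bounded and odd with $\mathbf E[xk_2]=\mu$. Divide the two expressions in (8) by $\epsilon^2$ and let $\epsilon\downarrow0$. By (17) and dominated convergence, the limits are

$$\tfrac12\mathbf E(k-g_e)^2-\mathbf E[kg_o]+a_0\mu\qquad\text{and}\qquad\tfrac12\mathbf Ek^2-a_1\mu.$$

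Some $\mu$ makes both negative, provided that

$$\tfrac12\mathbf E(k-g_e)^2-\mathbf E[kg_o]+\frac{a_0}{2a_1}\mathbf Ek^2<0.\tag{18}$$

At $k=a_1(g_e+g_o)/(a_0+a_1)$, the left-hand side equals

$$\frac{a_0\mathbf Eg_e^2-a_1\mathbf Eg_o^2}{2(a_0+a_1)}.$$

This is negative, since $\sqrt3(\cosh3-1)<15.71$ and $\frac94(\sinh3-3)>15.78$. Bounded functions are dense in the orthogonal complement of $\{1,x\}$ in $L_2(\phi)$, so (18) also holds for a bounded $k$. Lemma 1 applies for small $\epsilon$. □

**Proof of Theorem 2(ii).** Write $A_p(\theta)=\int\{\phi(x-\theta)p(x)\}^{1/2}dx$. Since $(\log Y)''\le Y''/Y<a^2\le1$, the even density $\bar p$ is strictly log-concave. Hence $A_{\bar p}$ has its unique maximum at $0$, and

$$A_{\bar p}''(0)=-\int(\sqrt\phi)'(\sqrt{\bar p})'<0.$$

As $p\to\bar p$ in Hellinger distance, $A_p$ and its first two derivatives converge uniformly. So for $p$ near $\bar p$, the function $A_p$ has a unique maximizer, which has the sign of $A_p'(0)$.

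It suffices to find $p$ arbitrarily near $\bar p$ with

$$A_p'(0)=\tfrac12\int x\sqrt{\phi p}>0,\qquad\mathrm{KL}(p,\bar p)+\int p\,\ell<0.\tag{19}$$

Indeed, under the stated bandwidth conditions, the kernel estimator is $L_1$-consistent for every density [25]. Under $p$, the MHDE therefore converges in probability to the positive maximizer of $A_p$, so $|T_n+a|\ge a$ with probability tending to one. By (6), $\mathrm{KL}(p,q_-)<I(a,r)$, and (7) gives the conclusion.

Suppose first that $r>0$. The odd functions $x\sqrt{\phi/\bar p}$ and $\ell$ are linearly independent, since only the first tends to zero at infinity. Choose a bounded odd $k$ with

$$\int kx\sqrt{\phi\bar p}>0>\int k\ell\,\bar p.$$

Then $p=\bar p(1+\epsilon k)$ satisfies (19) for small $\epsilon>0$.

If $r=0$, then $\bar p=\phi$ and $\ell=ax$. Choose a nonzero bounded $k$, supported in $(-\infty,-2/a)$, with $\mathbf Ek=\mathbf E[xk]=0$. Take $p\propto\phi\,(1+\epsilon k+\epsilon^3\operatorname{sign}x)^2$. Then $A_p'(0)>0$, and for small $\epsilon>0$,

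$$\mathrm{KL}(p,\phi)+a\int xp=\epsilon^2\,\mathbf E[(2+ax)k^2]+O(\epsilon^3)<0.\qquad\square$$

### 3.5. Other Symmetric Location Families

Assume Hypothesis 2. Since $(\sqrt f)'\in L_2$, the function $\alpha$ is Lipschitz. Also, $\cos\alpha(a)$ is twice continuously differentiable with a negative second derivative at zero, so $\alpha$ is strictly increasing near zero.

Put $\Lambda=\ell/(2ua)$. We index $\Lambda$ and $\bar p$ by

$$\kappa=(a^2,\sigma),\qquad\sigma=(1-u^2)a^2,$$

on the triangle $0\le\sigma\le a^2\le\bar a^2$. The functions

$$z=Z_a/a=-\tfrac12\int_{-1}^1\lambda'(x+ta)\,dt\qquad\text{and}\qquad\log(s_+s_-/f)$$

are even and $C^2$ in $a$. They are therefore $C^1$ in $a^2$, with derivatives bounded by $CG$. In terms of $z$,

$$\Lambda=\frac1{ua}\operatorname{artanh}\Big\{ua\,\frac{\tanh(az/2)}a\Big\},\qquad\bar p\propto s_+s_-\Big\{1+\sigma\frac{\sinh^2(az/2)}{a^2}\Big\},$$

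where $(ua)^2=a^2-\sigma$. Thus $\Lambda$ and $\bar p/f$ extend to $C^1$ functions of $\kappa$ on the triangle. Their gradients are bounded by a polynomial in $G$ times $e^{C\bar aG}$; the normalizing constant is handled by dominated convergence. For small $\bar a$, it follows that

$$|\nabla_\kappa\Lambda|+|\nabla_\kappa\bar p|/f\le Ce^{cG/4}.\tag{20}$$

At $\kappa=0$, Taylor expansion gives

$$\Lambda=-\frac{\lambda'}2,\qquad\nabla_\kappa\Lambda=\Big(-\frac{\lambda'''}{12},\frac{\lambda'^3}{24}\Big),\qquad\nabla_\kappa\log\bar p=\Big(\frac{\lambda''}2,\frac{\lambda'^2}4\Big)+\text{a constant vector}.\tag{21}$$

**Lemma 4.** *Suppose that $1$, $\lambda''$ and $\lambda'^2$ are linearly independent. There is $\bar a>0$ such that the conclusion of Proposition 2 holds for every pair $(-a_0,a_0,r_0)$, $(a_1,a_1,r_1)$ with $0<a_i\le\bar a$ and $0\le r_i<\alpha(a_i)/2$.*

**Proof.** Consider first a single ball $\mathscr N(-a,r)$. For real $t$ with $y=\tanh(uat)/u<1$, put

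$$W(t)=\frac{1+y}{1-y},\qquad F(x,t)=\frac{\tan\gamma}{2ua\sin\alpha}\,f(x+a)\,W(t).$$

Then $W>-b$, $(W+b)/(1+bW)=e^{2uat}$, and $W(\Lambda)=e^{Z_a}$. For a function $\xi$ taking such values $t$, Lemma 2 gives

$$\log\mathbf E_Qe^{2ua\xi}\le-I(a,r)+2uaJ,\qquad J=\int\{F(x,\xi)-F(x,\Lambda)\}\,dx,\tag{22}$$

for all $Q\in\mathscr N(-a,r)$. Direct differentiation shows that

$$\partial_tF=\frac{f(x+a)}{\cos^2(\alpha/2)-u^2\sin^2(\alpha/2)}\,\frac{1-u^2y^2}{(1-y)^2},\qquad\partial_t^2F=2a\,\frac{1-u^2y}{1-y}\,\partial_tF.$$

In particular, $\partial_tF(x,\Lambda(x))=\bar p(x)$. If $t\le\Lambda(x)^+$, then $(1-y)^{-1}\le e^{aG}$, and so

$$0\le\partial_t^2F\le Ca\,e^{4aG}f.\tag{23}$$

The same bound holds when $t$ ranges over any fixed bounded set and $a$ is small enough. By reflection, these statements also apply to $\mathscr N(a,r)$, with $-\xi$ and $-\Lambda$ in place of $\xi$ and $\Lambda$.

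Now give the two triples subscripts $0$ and $1$, and put $\Delta=\kappa_1-\kappa_0$. By (21) and the assumption of the lemma, the two components of $\nabla_\kappa\bar p$ at $\kappa=0$ are linearly independent. Choose bounded, compactly supported functions $e=(e_1,e_2)$ biorthogonal to them. For small $\bar a$,

$$\int(\bar p_1-\bar p_0)\langle\Delta,e\rangle\ge\tfrac12|\Delta|^2.\tag{24}$$

For a constant $K$ to be chosen, let

$$\xi=\Lambda_0^+-\Lambda_1^-+K\langle\Delta,e\rangle.$$

Outside the support of $e$, we have $\xi\le\Lambda_0^+$ and $-\xi\le\Lambda_1^-$. On that support, all these functions are uniformly bounded. Hence, for small $\bar a$, (22) and (23) apply to $\xi$ for the first triple and to $-\xi$ for the second. Call the resulting integrals $J_0$ and $J_1$.

By (20),

$$|\Lambda_0^+-\Lambda_1^--\Lambda_i|\le|\Lambda_1-\Lambda_0|\le C|\Delta|e^{cG/4}.$$

By parity, $\int\bar p_i\Lambda_j=0$ for all $i,j$. Taylor's formula and (20), (23), (24) therefore give

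$$J_0+J_1\le\int(\bar p_0-\bar p_1)(\xi-\Lambda_0)+C_K\bar a|\Delta|^2\le(C-K/2+C_K\bar a)|\Delta|^2,$$

where $C$ does not depend on $K$. Choose $K$ large and then $\bar a$ small, so that $J_0+J_1\le0$. The functions

$$\varphi_0=2u_0a_0(\xi-J_0),\qquad\varphi_1=-2u_1a_1(\xi-J_0)$$

satisfy (11), and they cancel with the weights $\omega_i=1/(u_ia_i)$. □

**Proof of Theorem 3: (ii) implies (i).** Suppose first that $1$, $\lambda''$ and $\lambda'^2$ are linearly dependent. Since $\lambda'(0)=0$ and $f$ is integrable, $\lambda'^2$ is not constant, and $\lambda''=A+B\lambda'^2$ with $A<0$. If $B<0$, the solution blows up at a finite point. If $B>0$, then $f$ has the form excluded by (ii). So $B=0$ and $f$ is normal, and Theorem 1 applies after rescaling.

Otherwise, take $\bar a$ from Lemma 4, small enough that $\alpha$ increases on $[0,\bar a]$. Define $\delta_0<\pi/4$ by $\sin^2\delta_0=\int_{\bar a/2}^\infty f$. Choose $0<a_*\le\bar a$ with $\alpha(a_*)\le\pi/2-2\delta_0$. Repeat the construction in Theorem 1 with $m=2$, $M=n+1$ and $V=\{-1,1\}$, making three changes:

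- candidates have $a<a_*$;
- the threshold in (E1) is $\bar a/2$;
- a conflict is a pair of candidates with disjoint intervals and centers at most $\bar a$ apart.

The centers of survivors are now at most $\bar a$ apart, and (14) still holds. For a conflict, enlarge the two intervals until they touch. Their radii remain at most $\bar a$ and their rates do not decrease, so Lemma 4 supplies the required functions after a translation.

Each candidate belongs to $O(n^3)$ conflicts. Since $\alpha$ is Lipschitz, rounding changes the rate by $O(1/n)$. Hence $\mathscr R_n(\hat\theta_n;a,r)\le Cn^3e^{-nI(a,r)}$ for all $a\le a_*$ and $r\ge0$. Together with Proposition 1, this proves (i). □

**Proof of Theorem 3: (i) implies (ii).** After rescaling, suppose that $f\propto\cosh^{-\nu}x$. Then $\lambda'=-\nu\tanh x$, and $\nu\lambda''-\lambda'^2$ is constant. For small $h>0$, take the pairs $(a_i,r_i)$ given by

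$$\kappa_0=h^2(3,2),\qquad\kappa_1=h^2(3+\nu,0).$$

Each derivative of $\lambda$ is bounded, so the expansions corresponding to (21) have remainders $O(|\kappa|^2)$, uniformly in $x$. As $\kappa_1-\kappa_0=h^2(\nu,-2)$, we obtain

$$\bar p_1/\bar p_0=1+O(h^4),\qquad\Lambda_1-\Lambda_0=h^2g+O(h^4),$$

where

$$g(x)=\frac{\nu^2(\nu+2)}{12}\tanh^3x-\frac{\nu^2}6\tanh x.$$

Let $k$ be the residual of $g$ after projection onto $\Lambda_0+\Lambda_1$ in $L_2(\bar p_0)$. It is odd and uniformly bounded. Since $\Lambda_0+\Lambda_1\to\nu\tanh x$, we have $\int k^2\bar p_0\to c_0>0$.

For $p=\bar p_0(1+h^4k)$, it follows that

$$\mathrm{KL}(p,\bar p_i)=O(h^8),\qquad\int p\Lambda_1=-\int p\Lambda_0=\tfrac12c_0h^6(1+o(1)).$$

Now $\ell_i=2u_ia_i\Lambda_i$, and $u_ia_i$ is a fixed positive multiple of $h$. Both expressions in (8) are therefore negative, of order $h^7$, for small $h$. Since $a_0,a_1\to0$, Lemma 1 rules out (i). □

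## 4. Concluding Remarks

For a normal mean with known covariance and $d=o(n)$, robustness to Hellinger misspecification of unknown size costs nothing in the error exponent, for errors up to one standard deviation. The best rate is the two-point rate (2), and it does not depend on the dimension. This is an exact, non-local counterpart of the optimality that motivates minimum Hellinger distance estimation, although the kernel MHDE itself does not achieve it.

Several questions remain open. The largest error size up to which simultaneous exactness is possible lies between $1$ and $9/4$, and we have not determined it. Our estimator uses exhaustive elimination, and we make no claim about its limiting distribution on the scale $n^{-1/2}$. It would be useful to find a computable estimator with the same rates. Unknown covariance matrices and non-normal multivariate families appear to need further ideas, since Proposition 2 relies on the linearity of the Gaussian log-likelihood ratios.
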